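\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\act}{\hat{\mathcal{R}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{A short proof that iterated allocation finds a Pareto-optimal Nash
equilibrium of the capacity allocation game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the capacity allocation game of G\k{a}sior and Drwal, network links divide
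their capacities among flows whose utilities are isoelastic with a common
exponent. Those authors showed that their iterated allocation algorithm computes
a strongly Pareto-optimal pure Nash equilibrium. We give a short proof of this
theorem. Both conclusions follow from one observation: any change of strategies
that speeds up a flow of positive weight strictly harms one of the links making
the change. The only analytic fact used is that a strictly concave function lies
below its tangents. The same observation shows that no coalition of links has a
profitable deviation.

\medskip
\noindent
\textit{\textbf{Keywords:} algorithmic game theory, capacity allocation,
bottleneck links}
\end{abstract}

\section{Introduction}

A flow in a communication network moves only as fast as the least generous link
on its path allows. If the links are managed independently, each of them should
therefore divide its capacity with regard to the decisions of the others.
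G\k{a}sior and Drwal \cite{GD} modeled this as a game in which the players are
links, and a player earns the weighted utility of the flows it carries. Their
main theorem states that, for isoelastic utilities with a common exponent, a
decentralized procedure called iterated allocation ends in a pure Nash
equilibrium \cite[Theorem~1]{GD}. They also show that this equilibrium is
strongly Pareto-optimal \cite[Theorem~2]{GD}. In this paper both results are
derived from a single argument, for arbitrary routes and capacities.

\subsection{Related Work}

The game is built on the network utility maximization model of \cite{KMT}, with
the utility functions studied in \cite{MW}. The only earlier proof of the
equilibrium theorem known to us is the one in \cite{GD}. There, the existence of
a filled link is obtained by multiplying allocation ratios around a cycle. Four
lemmas and two corollaries follow. They describe how a constrained optimum
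depends on the capacity, put a deviation into a normal form, and estimate the
effect of moving capacity between two flows. The deviation is then decomposed
into such moves. Strong Pareto optimality is proved by a separate induction.

Our analysis of the algorithm uses classical ideas from max-min fair flow
control, namely water-filling and bottleneck links; see \cite{Jaffe} and
\cite[Section~6.5.2]{BG}. In particular, condition \eqref{bottleneck} below is
the usual bottleneck condition for weighted max-min fairness. It is also known
that water-filling may process a link whose fair share is only locally minimal
\cite{RT,JIAM}. The fact that fair shares never decrease is standard; a version
of it is \cite[Lemma~6]{HHSS}.

Stability against coalitions goes back to \cite{Aumann}. It is established by
lexicographic arguments for bottleneck congestion games in \cite{HKM}, and for
routing games with progressive filling in \cite{HHSS}. The extremal choice in our
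Lemma~\ref{lem:dev} is in the same spirit. In those games, however, the players
are users who choose routes. Here a player is a link, which may sacrifice some of
its flows for the benefit of others.

\subsection{Original contribution}

The contribution is the proof. Given any deviation, by any number of links, we
look at the flows that become faster and pick the one whose original rate,
suitably scaled, was smallest. At the bottleneck link of that flow, capacity can
only have moved to flows of the lowest marginal utility, so this link loses.
Deviations need not be normalized or decomposed, no sensitivity analysis is
required, and Pareto optimality needs no argument of its own. The cycle argument
is replaced by taking a minimum.

The proof relies on none of the results cited above. It also gives slightly more
than is stated in \cite{GD}: filled links may be selected in any order, and the
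output is stable against coalitions.

\subsection{Organization of paper}

Section~\ref{sec:game} recalls the game. Section~\ref{sec:alg} presents the
algorithm and proves that it finds an equilibrium when the flow weights are
positive. Section~\ref{sec:props} deduces Pareto optimality and stability against
coalitions, and reduces zero weights to positive ones. Section~\ref{sec:concl}
contains closing remarks.

\section{Capacity allocation game}\label{sec:game}

\subsection{Network and utilities}

There are $L$ links, with capacities $c_l>0$, and $R$ flows, each of which uses
at least one link. Let $\cR_l$ be the set of flows using link $l$. The utility of
flow $r$ at rate $z>0$ is
\[
u_r(z)=
\begin{cases}
w_r\,z^{1-\gamma}/(1-\gamma), & \gamma\neq 1,\\
w_r\log z, & \gamma=1,
\end{cases}
\]
where $w_r>0$, and $\gamma>0$ is the same for all flows. The value $u_r(0)$ is
the limit at zero, which is $-\infty$ for $\gamma\geq1$.

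\subsection{Definition of the game}

A strategy of link $l$ is a nonnegative vector $\bs_l=(s_{lr})_{r\in\cR_l}$ with
sum at most $c_l$. In a profile $\bS=(\bs_1,\ldots,\bs_L)$, the rate of flow $r$
and the payoff of link $l$ are
\[
\rho_r(\bS)=\min_{k:\,r\in\cR_k}s_{kr},
\qquad
Q_l(\bS)=\sum_{r\in\cR_l}b_r\,u_r\bigl(\rho_r(\bS)\bigr),
\]
where $b_r$ is the weight of flow $r$. The rates of the flows in $\cR_l$ sum to
at most $c_l$. If they sum to exactly $c_l$, the link is \emph{filled}. A profile
is a \emph{pure Nash equilibrium} if no link can raise its payoff by changing
only its own strategy.

Until Subsection~\ref{sec:zero} the weights $b_r$ are arbitrary positive numbers.
This includes both payoff types studied in \cite{GD}, uniform and path length.
Put $f_r=b_ru_r$ and $v_r=(b_rw_r)^{1/\gamma}$. Each $f_r$ is strictly increasing
and strictly concave, with
\begin{equation}\label{marginal}
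f_r'(z)=(v_r/z)^{\gamma}\qquad(z>0).
\end{equation}

\section{Algorithms for computing strategies}\label{sec:alg}

\subsection{Local allocation}

We begin with a single link. The following is the familiar tangent argument for
the sufficiency of first-order conditions.

\begin{lemma}\label{lem:tangent}
Let $F$ be a set of flows, let $t>0$, and let $0<x_r\leq v_rt$ for $r\in F$. Let
$(y_r)_{r\in F}$ be a nonnegative vector different from $(x_r)_{r\in F}$. Suppose
that $\sum_{r\in F}y_r\leq\sum_{r\in F}x_r$, and that $x_r=v_rt$ whenever
$y_r>x_r$. Then $\sum_{r\in F}f_r(y_r)<\sum_{r\in F}f_r(x_r)$.
\end{lemma}

\begin{proof}
By \eqref{marginal}, $f_r'(x_r)\geq t^{-\gamma}$, with equality whenever
$y_r>x_r$. Hence
\[
\sum_{r\in F}\bigl(f_r(y_r)-f_r(x_r)\bigr)
<\sum_{r\in F}f_r'(x_r)(y_r-x_r)
\leq t^{-\gamma}\sum_{r\in F}(y_r-x_r)\leq0 .
\]
The first inequality is strict concavity; it is trivial if some
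$f_r(y_r)=-\infty$.
\end{proof}

Taking $x_r=v_rt$ for all $r\in F$ gives the \emph{proportional rule}: the unique
way to divide a positive capacity among a nonempty set of flows so as to maximize
the sum of the $f_r$ is to use all of it, in proportion to the numbers $v_r$.

\subsection{Iterated allocation algorithm}

Algorithm~\ref{alg} is the procedure of \cite{GD}. In iteration $n$, the flows in
$\act_n$ are called \emph{active}. Every other flow $r$ is \emph{saturated} and
has received its final rate $x_r$. The flows treated in step~\ref{st:fix} are
said to be saturated \emph{by} the link $\phi(n)$.

\begin{algorithm}[ht]
\caption{Iterated allocation}\label{alg}
\begin{algorithmic}[1]
\State $\act_1\gets\{1,\ldots,R\}$, \ $n\gets1$
\While{$\act_n\neq\emptyset$}
  \State\label{st:opt}\parbox[t]{0.88\linewidth}{form $\bS^{(n)}$: each link $l$
  gives $x_r$ to every saturated flow $r\in\cR_l$, and divides its remaining
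  capacity so as to maximize $\sum_{r\in\cR_l\cap\act_n}f_r(s_{lr})$\strut}
  \State\label{st:sel}select a link $\phi(n)$ that is filled in $\bS^{(n)}$ and
  was not selected before
  \State\label{st:fix}$x_r\gets\rho_r(\bS^{(n)})$ for all
  $r\in\cR_{\phi(n)}\cap\act_n$
  \State $\act_{n+1}\gets\act_n\setminus\cR_{\phi(n)}$, \ $n\gets n+1$
\EndWhile
\State\Return $\bS^{II}$, where $s^{II}_{lr}=x_r$ for all $l$ and all $r\in\cR_l$
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{GD} the eligible link of smallest index is selected, whereas we allow
any choice. Two details are taken from the text accompanying the pseudocode of
\cite{GD}, since the pseudocode itself omits them. A selected link is not
considered again, and in the output all links on the path of a flow allocate the
same amount to it (see Remark~1 of \cite{GD} and the paragraphs after it).
\end{remark}

The next statement contains all that we need to know about the algorithm.

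\begin{proposition}\label{prop}
Algorithm~\ref{alg} is well defined, stops after at most $L$ iterations, and
returns a strategy profile with positive rates $x_r$. If flow $r$ is saturated by
link $l$, then
\begin{equation}\label{bottleneck}
\sum_{q\in\cR_l}x_q=c_l
\qquad\text{and}\qquad
\frac{x_q}{v_q}\leq\frac{x_r}{v_r}\quad\text{for all }q\in\cR_l .
\end{equation}
\end{proposition}

\begin{proof}
Call a link \emph{open} while it carries an active flow. We show by induction
that $\bS^{(n)}$ is a profile with positive entries, in which every open link $l$
has a \emph{level} $t_l>0$ such that
\begin{equation}\label{invariant}
\sum_{q\in\cR_l}s^{(n)}_{lq}=c_l,
\qquad
s^{(n)}_{lq}\leq v_qt_l\ \text{ for }q\in\cR_l,
\text{ with equality for active }q .
\end{equation}
For $n=1$ this is the proportional rule. Assume it for $n$.

Take an open link of smallest level. Each of its flows has rate equal to the
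allocation on this link: an active flow is allocated at least as much on its
other links, all of which are open, and a saturated flow is allocated the same
amount everywhere. So this link is filled. Being open, it was not selected
before. Thus step~\ref{st:sel} can be carried out.

Whichever link is selected, lower all allocations of each newly saturated flow
$q$ to its rate $x_q>0$. The result is still a profile, and it is $\bS^{II}$ if
no active flow remains. Otherwise, on each link that is still open, raise the
level (possibly by zero), and with it the allocations of the active flows, until
the capacity is used up. By the proportional rule this gives $\bS^{(n+1)}$.
Neither operation violates the inequalities in \eqref{invariant}, so the
induction is complete. No link is selected twice, so there are at most $L$
iterations.

Finally, let $r$ be saturated by $l$ in iteration $n$. Each $q\in\cR_l$ has rate
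$x_q\leq s^{(n)}_{lq}$ in $\bS^{(n)}$. Since $l$ is filled, these rates sum to
$c_l$, and so $x_q=s^{(n)}_{lq}$ for all $q\in\cR_l$. As $r$ is active in this
iteration, \eqref{invariant} gives \eqref{bottleneck}.
\end{proof}

\begin{example}
Let the capacities be $(2,4,100)$, let $\cR_l=\{l,l+1\}$ for $l=1,2,3$, and let
$f_r=\log$ for all four flows. The initial levels are $1,2,50$. Selecting link~1
lifts the level of link~2 to $3$, and selecting link~2 lifts the level of link~3
to $97$. The final rates are $(1,1,3,97)$. Link~3 would gain from a faster
flow~3, but this needs the help of link~2, which saturated that flow. Link~2
would have to move capacity from a flow of marginal utility $1$ to a flow of
marginal utility $1/3$, and would lose.
\end{example}

\subsection{Pure strategy Nash equilibrium}

We now come to the main theorem of \cite{GD}.

\begin{theorem}\label{thm:nash}
For isoelastic utilities with a common $\gamma>0$ and positive weights,
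Algorithm~\ref{alg} stops after at most $L$ iterations, and its output $\bS^{II}$
is a pure Nash equilibrium.
\end{theorem}

It follows from a lemma in which any number of links may deviate.

\begin{lemma}\label{lem:dev}
Let $\bS'$ be any profile, and put $y_r=\rho_r(\bS')$. If $y_r\leq x_r$ for all
$r$, then $Q_l(\bS')\leq Q_l(\bS^{II})$ for every link $l$. Otherwise there is a
link $l$ with
\[
\bs'_l\neq\bs^{II}_l\qquad\text{and}\qquad Q_l(\bS')<Q_l(\bS^{II}).
\]
\end{lemma}

\begin{proof}
The first claim holds because the utilities are increasing. For the second, among
the flows with $y_r>x_r$ choose one for which $t=x_r/v_r$ is smallest. Let $l$ be
the link that saturated $r$. This link has changed its strategy, because
$s'_{lr}\geq y_r>x_r=s^{II}_{lr}$.

By \eqref{bottleneck}, we have
$\sum_{q\in\cR_l}y_q\leq c_l=\sum_{q\in\cR_l}x_q$, and $x_q\leq v_qt$ for all
$q\in\cR_l$. If $q\in\cR_l$ and $y_q>x_q$, the minimality of $t$ forces
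$x_q=v_qt$. Lemma~\ref{lem:tangent} with $F=\cR_l$ gives
$Q_l(\bS')<Q_l(\bS^{II})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Termination is part of Proposition~\ref{prop}. Suppose that only link $k$ changes
its strategy. In the first case of Lemma~\ref{lem:dev} it does not gain. In the
second case $l=k$, so it loses.
\end{proof}

Once the numbers $v_r$ are known, the proportional rule lets each iteration be
carried out with $O(LR)$ arithmetic operations and comparisons. The equilibrium
is thus found with $O(L^2R)$ such operations.

\section{Properties of the equilibrium}\label{sec:props}

\subsection{Pareto optimality and coalitions}

\begin{definition}
A set $K$ of links \emph{can improve} on a profile $\bS$ if there is a profile
$\bS'$, agreeing with $\bS$ outside $K$, such that $Q_l(\bS')\geq Q_l(\bS)$ for
all $l\in K$, strictly for at least one $l\in K$. A profile is \emph{strongly
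Pareto-optimal} if the set of all links cannot improve on it.
\end{definition}

\begin{theorem}\label{thm:pareto}
Under the assumptions of Theorem~\ref{thm:nash}, no set of links can improve on
$\bS^{II}$. In particular, $\bS^{II}$ is strongly Pareto-optimal.
\end{theorem}

\begin{proof}
If some member of $K$ gains, we are in the second case of Lemma~\ref{lem:dev}.
The link found there has changed its strategy, so it belongs to $K$, and it
loses.
\end{proof}

\subsection{Flows of zero weight}\label{sec:zero}

The definition of the game in \cite{GD} also admits $b_r=0$. Call such a flow
\emph{null}; it contributes nothing to any payoff. On a link whose active flows
are all null, step~\ref{st:opt} does not determine the allocation, and once only
null flows are active there may be no link to select. A convention is therefore
needed. We allow any maximizer in step~\ref{st:opt}. If only null flows are
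active and no link can be selected, we fix them at their current rates and stop.

\begin{corollary}
With this convention, Theorems~\ref{thm:nash} and~\ref{thm:pareto} hold for all
weights $b_r\geq0$.
\end{corollary}

\begin{proof}
Fixing a flow at its current rate only lowers allocations, so step~\ref{st:opt}
is always feasible and the output is a profile. Consider a link carrying an
active flow of positive weight. In the current iteration and in all earlier ones
it has given zero to its active null flows, since that capacity had a better use.
Hence its saturated null flows are also fixed at zero. Its other allocations, and
whether it is filled, are therefore the same as in the network with the null
flows deleted. Selecting a link with no active flow of positive weight saturates
only null flows.

Consequently, after omitting selections of the latter kind, the run restricts to
a run of Algorithm~\ref{alg} on the smaller network. By Proposition~\ref{prop} it
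continues until all flows of positive weight are saturated, and it selects each
link at most once. Every profile restricts to a profile of the smaller network
with the same payoffs. A set of links that could improve on the output could thus
also do so in the smaller network, contrary to Theorem~\ref{thm:pareto}. Sets
with one element give the Nash property.
\end{proof}

\section{Conclusions}\label{sec:concl}

For isoelastic utilities with a common exponent and positive weights, iterated
allocation provides every flow with a filled link on which that flow has the
lowest weighted marginal utility. One extremal choice and one tangent inequality
turn this property into stability against every coalition. The two theorems of
G\k{a}sior and Drwal are the cases in which the coalition is a single link and
the whole network.

\end{document}
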